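\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{An elementary approach to the satisfiability transition\\
in asymmetric neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
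\maketitle

\begin{abstract}
A recurrent network with nearly antisymmetric couplings loses the ability to
store memories while different solutions are still far apart. Aguirre-L\'opez,
Pastore and Franz concluded from cavity and replica computations that this
SAT/UNSAT transition comes from perfect anti-correlation of reciprocal
synapses, and that no clustering is involved. We give a direct proof based on
linear algebra and convexity. For one memory, the critical values follow by
conditioning a Gaussian vector. For many memories, under site symmetry, the
space of solutions is connected and the overlap concentrates at every load
below $1/2$. We also obtain the critical line and the overlap along it without
replicas.
\end{abstract}

\section{Introduction}

In a recurrent network of binary neurons, a memory is a fixed point of the
dynamics~\cite{hopfield}. Storing a list of memories is therefore a constraint
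satisfaction problem (CSP) for the synaptic weights, and the storage capacity
is the load at which the volume of its solutions vanishes~\cite{gardner}. If
the rows of the synaptic matrix are chosen independently, the solutions
contract to a point at capacity and their overlap tends to one.

Gardner, Gutfreund and Yekutieli (GGY)~\cite{ggy} coupled the rows by
prescribing the degree of symmetry of the matrix. For diluted networks with
very asymmetric couplings, their replica-symmetric computation gives a line on
which the volume vanishes at an overlap smaller than one. They suspected that
the solutions had split into clusters. Aguirre-L\'opez, Pastore and Franz
(APF)~\cite{apf} reached a different conclusion. Their main result has two
parts.
\begin{enumerate}[(i)]
\item A network with one pattern and a soft asymmetry constraint already has
such a transition, at an explicit critical symmetry. There reciprocal synapses
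are perfectly anti-correlated, the constraints are marginal, and the solutions
spread over an affine space of flows.
\item With many patterns, under a hypothesis of site symmetry, replica symmetry
is stable on the GGY line. The transition is not preceded by clustering and has
the same mechanism as in~(i).
\end{enumerate}
APF derive (i) from belief propagation with a Gaussian ansatz for the messages.
For (ii) they construct a free energy with full replica symmetry breaking,
extract the replicon eigenvalue, and evaluate it on the GGY saddle point. They
infer the mechanism by analogy with~(i). We know of no other derivation.

Our contribution is a rigorous proof that needs neither method.
Theorem~\ref{thm:opn} replaces the cavity computation by Gaussian conditioning
and one trace. Theorem~\ref{thm:rs} replaces the stability analysis by a
dimension count. Theorem~\ref{thm:line} takes more work, and proves the
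statements that APF take from GGY or infer by analogy.

The formulas and the physical picture are due to GGY and APF, and several of
our tools are borrowed. Deriving overlap concentration from log-concavity is
the method of Shcherbina and Tirozzi~\cite{st}; see also
\cite[Ch.~3]{talagrand}. A spherical constraint normally destroys
log-concavity, an obstacle discussed in~\cite{ccm}. We recover it by
integrating out the directions that the patterns do not see. The use of such
directions to reveal hidden convexity is known in quadratic
programming~\cite{jl}.

Section~\ref{sec:model} defines the CSP and records two linear facts.
Section~\ref{sec:opn} treats one pattern and Sec.~\ref{sec:mpn} many patterns.
Section~\ref{sec:disc} compares the two cases and describes the limits of the
results. The averages over patterns needed for Theorem~\ref{thm:line} are in
Appendix~\ref{app}.

\section{The storage CSP with prescribed asymmetry}
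\label{sec:model}

The neurons occupy the $N$ sites of a simple $C$-regular graph and evolve by
$S_i\mapsto\sgn\sum_{j\in\partial i}J_{ij}S_j$. A synaptic matrix $J$ is a
vector indexed by the $n=NC$ directed edges. We put $(FJ)_{ij}=J_{ji}$, write
$J^\pm=(J\pm FJ)/2$ for the symmetric and antisymmetric parts, and set
\[
 (X,Y)_i=\frac1C\sum_{j\in\partial i}X_{ij}Y_{ij},\qquad
 X\cdot Y=\frac1N\sum_i(X,Y)_i,\qquad \|X\|^2=X\cdot X .
\]
The ordinary Euclidean norm is $|\cdot|$. Transposes, covariances and volumes
refer to it.

The CSP fixes the normalization and the symmetry $\eta\in(-1,1)$ of each row,
\begin{equation}\label{eq:rows}
 (J,J)_i=1,\qquad (J,FJ)_i=\eta ,
\end{equation}
and requires $P=\alpha C$ patterns $\xi^\mu\in\{\pm1\}^N$ to be stable with
margin $\kappa>0$:
\begin{equation}\label{eq:gaps}
 g:=RJ-\kappa\one\ge0,\qquad
 (RJ)_i^\mu=\frac{\xi_i^\mu}{\sqrt C}\sum_{j\in\partial i}J_{ij}\xi_j^\mu .
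\end{equation}
We call $g$ the vector of gaps. An overline denotes an average over its $NP$
components.

The first fact concerns the Hebb matrix $H=R^T\one$, with entries
$H_{ij}=\sum_\mu\xi_i^\mu\xi_j^\mu/\sqrt C$. Since $H$ is symmetric,
$H\cdot J^+=H\cdot J=\alpha(\kappa+\bar g)$. Completing the square gives
\begin{equation}\label{eq:hebb}
 \|J^+\|^2=\kappa^2\bigl(2\alpha-\|H\|^2\bigr)+2\alpha\kappa\bar g
 +\|J^+-\kappa H\|^2 .
\end{equation}
This quantifies the observation of GGY that an antisymmetric matrix cannot
store a pattern with positive margin.

The second fact is a dimension count. The map $R$ has rank at most $\alpha n$,
so the spaces $\cN_\pm=\{X:FX=\pm X,\ RX=0\}$ satisfy
\begin{equation}\label{eq:dim}
 d_\pm:=\dim\cN_\pm\ \ge\ d:=\bigl(\tfrac12-\alpha\bigr)n .
\end{equation}

\section{One pattern network}
\label{sec:opn}

In the one pattern network (OPN)~\cite{knm} we have $P=1$, and a change of
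signs makes $\xi_i=1$ at every site. Then $H_{ij}=1/\sqrt C$, and $\cN_-$ is
the space of flows without sources. The soft model of APF
replaces~\eqref{eq:rows} by a centred Gaussian prior with covariance
$D=I+\lambda F$, where $|\lambda|<1$. Let $e^{N\Phi}$ be the prior probability
of $g\ge0$, and let $\av{\cdot}$ be the expectation conditioned on this event.
With all moments averaged over directed edges, the symmetry and the correlation
are
\[
 \eta=\frac{\av{J_{ij}J_{ji}}}{\langle J_{ij}^2\rangle},\qquad
 x=\frac{\av{J_{ij}J_{ji}}-\av{J_{ij}}^2}
        {\langle J_{ij}^2\rangle-\av{J_{ij}}^2}.
\]

\begin{theorem}\label{thm:opn}
Fix $\kappa>0$ and $C\ge3$, and take a uniformly random $C$-regular graph. As
$\eps=1+\lambda\downarrow0$, we have
$\Phi=-\kappa^2/(2\eps)+O(|\log\eps|)$ uniformly in $N$. If $N\to\infty$ and
then $\eps\downarrow0$, the mean square gap and the mean square distance from
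$J$ to $\kappa H+\cN_-$ in the norm $\|\cdot\|$ tend to zero, and
\[
 \av{J_{ij}}\to\frac{\kappa}{\sqrt C},\qquad
 \Var J_{ij}\to\frac{C-2}{C},\qquad x\to-1,\qquad
 \eta\to\frac{\kappa^2-C+2}{\kappa^2+C-2}.
\]
The limits hold in probability over the graph.
\end{theorem}

\subsection{Gaussian conditioning for the soft OPN}

Let $W$ be the adjacency matrix divided by $C$, and let $\lambda<0$. Under the
prior, $RJ$ has covariance $\Sigma=RDR^T=I+\lambda W$. Thus
$\eps\le\Sigma\le2$ and $\Sigma\one=\eps\one$. Gaussian regression gives
$J=LRJ+K$, where $L=DR^T\Sigma^{-1}$ and $K$ is independent of $RJ$, with
covariance $D-DR^T\Sigma^{-1}RD$. Since $L\one=DH/\eps=H$,
\begin{equation}\label{eq:split}
 J=\kappa H+Lg+K .
\end{equation}
Conditioning on $g\ge0$ leaves the law of $K$ unchanged.

The prior density of $g$ is
\[
 \det(2\pi\Sigma)^{-1/2}
 \exp\Bigl(-\frac{N\kappa^2}{2\eps}-\frac\kappa\eps\sum_ig_i-\psi\Bigr),
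 \qquad \psi=\tfrac12g^T\Sigma^{-1}g .
\]
On $g\ge0$, this describes independent exponential variables of mean
$\eps/\kappa$, reweighted by $e^{-\psi}$. Write $\E_0$ for the expectation
without the weight. From $\psi\le|g|^2/(2\eps)$ we get
$\E_0\psi\le N\eps/\kappa^2$. Jensen's inequality, and the fact that $\psi$ and
$e^{-\psi}$ are negatively correlated, give
\begin{equation}\label{eq:tilt}
 e^{-N\eps/\kappa^2}\le\E_0e^{-\psi}\le1,\qquad
 \av{\psi}\le N\eps/\kappa^2 .
\end{equation}
The first bound proves the claim on $\Phi$, in the sharper form
\[
 \Phi=-\frac{\kappa^2}{2\eps}+\log\frac\eps\kappa
      -\frac1{2N}\log\det(2\pi\Sigma)+O(\eps).
\]
Next, $RL=I$, $RR^T=I$, $L^TD^{-1}L=\Sigma^{-1}$ and $D\le2$, so that
$|g|^2\le|Lg|^2\le4\psi$. By the second bound in~\eqref{eq:tilt}, the gaps and
the term $Lg$ vanish in mean square, uniformly in $N$.

\subsection{Behavior at the critical point}

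Only the Gaussian term $K$ remains. From $D^2=2D-(1-\lambda^2)I$ we obtain
\[
 \av{\|K\|^2}=1-\frac1n\tr\bigl(\Sigma^{-1}RD^2R^T\bigr)
 =1-\frac2C+\frac{1-\lambda}{C}\,\frac{\eps}{N}\tr\Sigma^{-1}.
\]
The spectral distribution of $W$ converges to a law with a
density~\cite{mckay}. On $[-1,1]$ the function $\eps/(1+\lambda w)$ is at most
$1$, and it tends to $0$ for $w\ne1$. Hence the last term vanishes in the
double limit, and $\av{\|K\|^2}\to1-2/C$.

Let $K_0$ be the projection of $K$ on $\cN_-$. The covariance of $K$ acts on
$\cN_-$ as the scalar $1-\lambda$, so \eqref{eq:dim} gives
\[
 \av{\|K_0\|^2}\ge(1-\lambda)\Bigl(\frac12-\frac1C\Bigr)
 \longrightarrow1-\frac2C .
\]
By Pythagoras, $K-K_0$ vanishes in mean square. Up to a vanishing error,
\eqref{eq:split} thus writes $J$ as the constant $\kappa/\sqrt C$ plus a flow
of mean square $1-2/C$. Consequently $\av{J_{ij}}\to\kappa/\sqrt C$ and
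\[
 \langle J_{ij}^2\rangle\to\frac{\kappa^2+C-2}{C},\qquad
 \av{J_{ij}J_{ji}}\to\frac{\kappa^2-C+2}{C}.
\]
This proves Theorem~\ref{thm:opn}.\qed

\section{Many patterns network: convex approach}
\label{sec:mpn}

For the many patterns network (MPN), APF follow GGY in postulating site
symmetry. The order parameters, and with them the multipliers
of~\eqref{eq:rows}, are taken to be independent of $i$, so that only the sums
of these constraints enter. We formalize the postulate by the
\emph{site-symmetric model}: the uniform measure on the product of spheres
\begin{equation}\label{eq:spheres}
 \|J^\pm\|^2=s_\pm:=\frac{1\pm\eta}{2},
\end{equation}
conditioned on $g\ge0$. At the transition we can also do without the postulate.
The \emph{row model} keeps the separate constraints~\eqref{eq:rows} with a
vanishing tolerance. It is the uniform measure on
\begin{equation}\label{eq:tol}
 \frac1N\sum_i\Bigl(|(J,J)_i-1|+|(J,FJ)_i-\eta|\Bigr)\le\delta_N,
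\end{equation}
conditioned on $g\ge0$, where $\delta_N\to0$ slowly enough for the given
$\alpha,\kappa,\eta$.

In either model, the fractional volume $V$ is the probability of $g\ge0$ before
conditioning. The overlaps of two independent samples are $q=J\cdot J'$ and
$h=J\cdot FJ'$.

\subsection{Connectedness and replica symmetry}

\begin{theorem}\label{thm:rs}
Suppose $d=(\frac12-\alpha)n>2$. For every graph, every choice of patterns and
all $\kappa,\eta$, the solution set of the site-symmetric model is
path-connected or empty. If $V>0$, then
\[
 \Var q\le\frac{2}{d-2},\qquad \Var h\le\frac{2}{d-2}.
\]
\end{theorem}

\begin{proof}
The space $(\cN_+\oplus\cN_-)^\perp$ is invariant under $F$. Let $\cC$ be its
convex subset defined by $RB\ge\kappa\one$ and $\|B^\pm\|^2\le s_\pm$. The
solutions are exactly the matrices
\begin{equation}\label{eq:param}
 J=B+\sum_\pm\sqrt{s_\pm-\|B^\pm\|^2}\;u_\pm,\qquad
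 B\in\cC,\quad u_\pm\in\cN_\pm,\quad\|u_\pm\|=1 .
\end{equation}
They form a continuous image of a convex set times two spheres, which is
path-connected.

In a random solution, $B,u_+,u_-$ are independent and the $u_\pm$ are uniform.
By the formula for the marginal of a sphere, $B$ has density proportional to
\begin{equation}\label{eq:marg}
 \prod_\pm\bigl(s_\pm-\|B^\pm\|^2\bigr)^{d_\pm/2-1}\qquad\text{on }\cC .
\end{equation}
The Brascamp--Lieb inequality~\cite{bl} states that, for a density
$e^{-\varphi}$ on a convex set with $\nabla^2\varphi\ge a>0$, a linear function
of norm one has variance at most $1/a$. Since $s_\pm\le1$, the
density~\eqref{eq:marg} satisfies this with $a=d-2$ for the norm $\|\cdot\|$.
The three terms of~\eqref{eq:param} are uncorrelated and lie in orthogonal
spaces, and $u_\pm$ has variance $1/d_\pm$ along each unit vector of $\cN_\pm$.
Therefore
\[
 \Var(J\cdot X)\le\frac{\|X\|^2}{d-2}\qquad\text{for every }X .
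\]
Finally,
$q-\|\av J\|^2=(J-\av J)\cdot J'+\av J\cdot(J'-\av J)$. These two terms are
uncorrelated and each has variance at most $1/(d-2)$. Replacing $J'$ by $FJ'$
gives the bound for $h$.
\end{proof}

The GGY line lies in $\alpha\le1/(\kappa^2+2)<1/2$. Theorem~\ref{thm:rs}
therefore excludes clustering and replica symmetry breaking in a whole
neighbourhood of the line.

\subsection{The critical line and its overlap}

We now take independent uniform patterns on a uniformly random $C$-regular
graph, in the diluted regime $c_0\log N\le C=N^{o(1)}$. Here $c_0$ is a large
constant depending on $\alpha$. Rounding $\alpha C$ to an integer only affects
the $o(1)$ terms below.

\begin{theorem}\label{thm:line}
Let $0<\alpha<1/(\kappa^2+2)$, and put
\[
 \eta_c=-1+2\alpha\kappa^2,\qquad q_c=\frac{\alpha\kappa^2}{1-2\alpha}<1 .
\]
The following hold in both models.
\begin{enumerate}[(a)]
\item If $\eta<\eta_c$, then with high probability there is no solution. If
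$\eta-\eta_c$ is positive and small enough, then with high probability $V>0$.
\item If $N\to\infty$ and then $\eta\downarrow\eta_c$, we have in probability
\[
 \frac{\log V}{n}\to-\infty,\quad \|J^+-\kappa H\|\to0,\quad \bar g\to0,\quad
 q\to q_c,\quad x:=\frac{\eta-h}{1-q}\to-1 .
\]
\end{enumerate}
\end{theorem}

We aim at a decomposition like~\eqref{eq:split}. With many patterns, $\kappa H$
no longer has zero gaps and needs an antisymmetric correction. The following
lemma, proved in Appendix~\ref{app}, supplies it.

\begin{lemma}\label{lem:centre}
With high probability, the spectrum of $RR^T$ is bounded away from $0$ and
$\infty$, and there is a matrix $J^*$ with $RJ^*=\kappa\one$ for which the
following limits hold in probability.
\begin{enumerate}[(i)]
\item $\|H\|^2\to\alpha$, $\ \|J^{*+}-\kappa H\|\to0$ and $\|J^*\|^2\to q_c$.
\item $\sup\{|X\cdot J^*|:\|X\|\le3,\ \|X^+\|\le\theta,\
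\overline{|RX|}\le\theta\}\to0$ as $N\to\infty$ and then $\theta\to0$. Here
$\overline{|RX|}$ is the mean absolute value of the components of $RX$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
Put $\eps=(\eta-\eta_c)/2=s_+-\alpha\kappa^2$. We write $o(1)$ for errors that
vanish as $N\to\infty$, and $\omega$ for errors that vanish in the double limit
of (b), both in probability.

\emph{The symmetric part freezes.} In both models
$\|J^\pm\|^2\le s_\pm+o(1)$. By~\eqref{eq:hebb}, every solution satisfies
\begin{equation}\label{eq:freeze}
 2\alpha\kappa\bar g+\|J^+-\kappa H\|^2\le\eps+o(1).
\end{equation}
This is impossible for $\eps<0$. For $\eps>0$ it gives the limits of $\bar g$
and $J^+$. It also confines $J^+$ to a ball of radius $\sqrt{2\eps}$ in
dimension $n/2$, so $V\le e^{O(n)}\eps^{n/4}$. For the row model we use here
that the set~\eqref{eq:tol} has volume at least $e^{-O(n)}$, because it carries
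most of the Gaussian measure with covariance $I+\eta F$.

Write $X=J-J^*$, so that $RX=g$. By~\eqref{eq:freeze} and
Lemma~\ref{lem:centre}, uniformly over all solutions,
\begin{equation}\label{eq:pyth}
 X\cdot J^*=\omega,\qquad \|X^-\|^2\le\|X\|^2\le1-q_c+\omega .
\end{equation}
It remains to produce solutions and to find $q$.

\emph{A comparison law.} For $\sigma_\pm>0$ to be chosen, let
$Q(X)=\sum_\pm\|X^\pm\|^2/\sigma_\pm$. Every matrix is uniquely of the form
\[
 J=J^*+Lg+K,
\]
with $K\in\ker R$ and with $Lg$ orthogonal to $\ker R$ for the form $Q$. Let
$\nu$ be the law under which the gaps are independent exponential variables of
mean $m=\sigma_+/\kappa$, and $K$ is an independent Gaussian with density
proportional to $e^{-nQ(K)/2}$. The density of $\nu$ is $e^{-n\cE}/\cZ$, where
\[
 \cE=\frac{\alpha\kappa\bar g}{\sigma_+}+\frac12Q(K).
\]
Under $\nu$, the variable $n\cE$ has the Gamma law of shape $ne_0$, with
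$e_0=(1+\alpha)/2$.

\emph{A lower bound on the volume.} Let $R^\dagger=R^T(RR^T)^{-1}$. From the
same random pair $(g,K)$, form
\begin{equation}\label{eq:trial}
 \tilde J=(1+m/\kappa)J^*+R^\dagger(g-m\one)+K .
\end{equation}
Its gap vector is $g$. It differs from $J^*+Lg+K$ by a translation in $\ker R$
that depends only on $g$, so its density at the point labelled by $(g,K)$ is
again $e^{-n\cE}/\cZ$.

Put $\tau_\pm=\E\|K^\pm\|^2/\sigma_\pm$, where $\E$ averages over $(g,K)$. Then
$\tau_++\tau_-=\E Q(K)=1-\alpha$. The component of $K$ in $\cN_\pm$ shows that
$\tau_\pm\ge\frac12-\alpha$. For small $\sigma_+$,
\begin{align*}
 \E\|\tilde J^+\|^2&=\alpha\kappa^2+(2\alpha+\tau_+)\sigma_+
                     +O(\sigma_+^2)+o(1),\\
 \E\|\tilde J^-\|^2&=q_c-\alpha\kappa^2+\tau_-\sigma_-+O(\sigma_+)+o(1).
\end{align*}
Fix a small $c>0$, then take $\eps$ small, and consider the rectangle
$\sigma_+\in[c\eps,\eps/c]$, $\sigma_-\in[c,1/c]$. Since $q_c<1$, each function
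$\E\|\tilde J^\pm\|^2-s_\pm+\delta_N/4$ has opposite signs on the two sides
where $\sigma_\pm$ is extreme. By the two-dimensional intermediate value
theorem (Poincar\'e--Miranda), the two functions have a common zero. We choose
$\sigma_\pm$ to be this zero, so that
\begin{equation}\label{eq:match}
 \frac{\eps}{\sigma_+}+\frac{1-q_c}{\sigma_-}
 =2\alpha+\tau_++\tau_-+\omega=2e_0+\omega .
\end{equation}

Let $\cS$ be the solution set of the row model, and let
$\cB=\{J:g\ge0,\ \|J^\pm\|^2\le s_\pm\}$. The rows of $\tilde J$ obey a law of
large numbers (Lemma~\ref{lem:rows} in the appendix). As $\delta_N\to0$ slowly,
it follows that $\tilde J\in\cS\cap\cB$ with high probability. Also
$\cE=e_0+o(1)$ with high probability. Hence
\begin{equation}\label{eq:vol}
 \vol(\cS\cap\cB)\ge\cZ\,e^{n(e_0-o(1))}>0 .
\end{equation}

\emph{The overlap in the row model.} By
\eqref{eq:freeze}, \eqref{eq:pyth} and \eqref{eq:match}, every point of $\cS$
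satisfies
\begin{equation}\label{eq:energy}
 \cE+\frac12Q(Lg)
 =\frac{2\alpha\kappa\bar g+\|X^+\|^2}{2\sigma_+}+\frac{\|X^-\|^2}{2\sigma_-}
 \le e_0+\omega .
\end{equation}
Together with~\eqref{eq:vol}, this shows that the uniform law on $\cS$ is at
most $e^{\omega n}\nu$. For fixed $t>0$, the events $\cE<e_0-t$ and
$|K\cdot K'|>t$ have probability at most $2e^{-c_tn}$ under $\nu\otimes\nu$, by
Chernoff's bound. The constant $c_t>0$ is independent of $\eps$, because the
covariance of $K$ is at most $1/c$. These events are thus also negligible for
two samples from $\cS$. Now \eqref{eq:energy} gives $\|Lg\|=\omega$, hence
$X\cdot X'=\omega$, and \eqref{eq:pyth} gives $q=q_c+\omega$. Finally,
$q+h=2J^+\cdot J'^+=1+\eta+\omega$ by~\eqref{eq:freeze}, so $x\to-1$.

\emph{The site-symmetric model.} Let $\cY$ be the sum of a plane in $\cN_+$ and
a plane in $\cN_-$. Formula~\eqref{eq:marg}, with $2$ in place of $d_\pm$,
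shows that the measure projects to the uniform law on $\cB\cap\cY^\perp$. This
is Archimedes' theorem on projections of spheres. In particular $V>0$
by~\eqref{eq:vol}. By~\eqref{eq:param}, the discarded component has mean square
at most $4/d$. Up to $o(1)$, a sample is therefore uniform on
\[
 \cS'=(\cB\cap\cY^\perp)+\{Y\in\cY:\|Y\|\le1/n\}.
\]
This set has volume at least $n^{-4}\vol\cB$, and its points
satisfy~\eqref{eq:freeze} and~\eqref{eq:pyth}. The previous step applies to
$\cS'$ unchanged.
\end{proof}

\section{Discussion}
\label{sec:disc}

The two networks behave alike because both obey \eqref{eq:hebb}
and~\eqref{eq:dim}. The first relation says that storage needs a symmetric part
at least as large as the Hebbian one. When no more than this is available,
$J^+$ freezes and the gaps close. The second says that an extensive number of
antisymmetric directions remain free. The volume then vanishes while the
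overlap stays below one, as APF proposed. The line ends when $J^*$ uses up the
whole norm, that is, at $q_c=1$.

The fraction $\frac12-\alpha$ in~\eqref{eq:dim} is also the value that APF find
for the rescaled replicon on the GGY line. Their instability line for
$\kappa=0$ starts at $\alpha=1/2$, which suggests that the range of
Theorem~\ref{thm:rs} cannot be enlarged uniformly in the parameters.

We have not studied that instability, nor the ordinary capacity curve on which
$q\to1$. The use of site symmetry should also be kept in mind.
Theorem~\ref{thm:rs} assumes it in the form~\eqref{eq:spheres}, while
Theorem~\ref{thm:line} allows it to be traded for the
tolerance~\eqref{eq:tol}. If all $2N$ equalities~\eqref{eq:rows} are imposed
exactly and no such hypothesis is made, we prove only~\eqref{eq:freeze}, and
with it unsatisfiability below $\eta_c$.

\begin{thebibliography}{99}\small
\bibitem{hopfield} J.~J. Hopfield, Neural networks and physical systems with
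emergent collective computational abilities, \emph{PNAS} 79 (1982), 2554.
\bibitem{gardner} E.~Gardner, The space of interactions in neural network
models, \emph{J. Phys. A} 21 (1988), 257.
\bibitem{ggy} E.~Gardner, H.~Gutfreund and I.~Yekutieli, The phase space of
interactions in neural networks with definite symmetry, \emph{J. Phys. A} 22
(1989), 1995.
\bibitem{apf} F.~Aguirre-L\'opez, M.~Pastore and S.~Franz, Satisfiability
transition in asymmetric neural networks, \emph{J. Phys. A} 55 (2022), 305001;
arXiv:2204.03577.
\bibitem{st} M.~Shcherbina and B.~Tirozzi, Rigorous solution of the Gardner
problem, \emph{Commun. Math. Phys.} 234 (2003), 383.
\bibitem{talagrand} M.~Talagrand, \emph{Mean Field Models for Spin Glasses},
Vol.~I, Springer, 2011.
\bibitem{ccm} F.~Camilli, P.~Contucci and E.~Mingione, The replica-symmetric
formula for the Shcherbina--Tirozzi model, arXiv:2612.04291.
\bibitem{jl} V.~Jeyakumar and G.~Li, Trust-region problems with linear
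inequality constraints: exact SDP relaxation, global optimality and robust
optimization, \emph{Math. Program.} 147 (2014), 171.
\bibitem{knm} W.~Krauth, J.-P. Nadal and M.~M\'ezard, The roles of stability
and symmetry in the dynamics of neural networks, \emph{J. Phys. A} 21 (1988),
2995.
\bibitem{mckay} B.~D. McKay, The expected eigenvalue distribution of a large
regular graph, \emph{Linear Algebra Appl.} 40 (1981), 203.
\bibitem{bl} H.~J. Brascamp and E.~H. Lieb, On extensions of the
Brunn--Minkowski and Pr\'ekopa--Leindler theorems, \emph{J. Funct. Anal.} 22
(1976), 366.
\bibitem{rv} M.~Rudelson and R.~Vershynin, Smallest singular value of a random
rectangular matrix, \emph{Commun. Pure Appl. Math.} 62 (2009), 1707.
\bibitem{mp} V.~A. Marchenko and L.~A. Pastur, Distribution of eigenvalues for
some sets of random matrices, \emph{Math. USSR Sb.} 1 (1967), 457.
\bibitem{mww} B.~D. McKay, N.~C. Wormald and B.~Wysocka, Short cycles in random
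regular graphs, \emph{Electron. J. Combin.} 11 (2004), R66.
\bibitem{pgd} L.~Personnaz, I.~Guyon and G.~Dreyfus, Information storage and
retrieval in spin-glass like neural networks, \emph{J. Physique Lett.} 46
(1985), 359.
\bibitem{blm} M.~Bayati, M.~Lelarge and A.~Montanari, Universality in polytope
phase transitions and message passing algorithms, \emph{Ann. Appl. Probab.} 25
(2015), 753.
\end{thebibliography}

\appendix

\section{Details of the pattern averages for the MPN}
\label{app}

Let $\xi_j\in\{\pm1\}^P$ collect the patterns at site $j$. Let $\Xi_i$ be the
$P\times C$ matrix with columns $\xi_j/\sqrt C$, $j\in\partial i$, and put
$\Gamma_i=\Xi_i\Xi_i^T$. The map $R$ is block diagonal with blocks
$\diag(\xi_i)\Xi_i$, and row $i$ of $H$ is $H_i=\Xi_i^T\xi_i$. We use three
published facts.
\begin{itemize}
\item For some $c=c(\alpha)>0$ and large $C$, the event $c\le\Gamma_i\le1/c$
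has probability $p\ge1-e^{-cC}$ \cite[Thm.~1.1, Prop.~2.3]{rv}. Since
$C\ge c_0\log N$, with high probability it holds at every site. This is the
claim on $RR^T$ in Lemma~\ref{lem:centre}.
\item The spectral distribution of $\Gamma_i$ converges to the
Marchenko--Pastur law of ratio $\alpha$, whose inverse first moment is
$1/(1-\alpha)$~\cite{mp}.
\item For fixed $k$ and $C=N^{o(1)}$, the graph has $O(C^k)$ cycles of length
at most $k$ with high probability~\cite{mww}. So all but $o(N)$ balls of any
fixed radius are trees. We condition on such a graph.
\end{itemize}

Set $M_i=\Gamma_i^{-1}$ if $c\le\Gamma_i\le1/c$, and $M_i=0$ otherwise. Then
$\tr M_i/C\to\beta:=\alpha/(1-\alpha)<1$. Let $\Pi$ be the orthogonal
projection with blocks $\Pi_i=\Xi_i^TM_i\Xi_i$. With high probability
$\Pi=R^\dagger R$. Let $U$ be $\Pi$ with its diagonal set to zero.

A quadratic form in independent centred variables with bounded fourth moments
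has variance at most a constant times its squared Hilbert--Schmidt norm. Hence
$y=\xi_j^T(\Gamma_i-\xi_j\xi_j^T/C)^{-1}\xi_j/C$ tends to $\beta$. The
Sherman--Morrison formula $(\Pi_i)_{jj}=y/(1+y)$ now gives, in probability,
\begin{equation}\label{eq:diag}
 (\Pi_i)_{jj}\to\alpha,\qquad
 (U_i^2)_{jj}=(\Pi_i)_{jj}-(\Pi_i)_{jj}^2\to\alpha(1-\alpha).
\end{equation}

We also need two moment bounds. Let $(a_j,b_j)_{j\le C}$ be independent pairs,
with $a$ centred and with $b$ either centred or deterministic. For a matrix $B$
of bounded operator norm,
\begin{equation}\label{eq:mom}
 \E\sum_l(Ba)_l^4\lesssim\E\sum_ja_j^4,\qquad
 \Var(b^TBa)\lesssim\sqrt C\;\E\sum_j(a_j^4+b_j^4).
\end{equation}
Indeed, expanding gives $\E(Ba)_l^4\lesssim\sum_jB_{lj}^2\E a_j^4$. The
variance is $\lesssim\sum_{l,j}B_{lj}^2\E(b_l^4+a_j^4)$ for centred $b$, and
$\lesssim|b|^2\max_j\E a_j^2$ for deterministic $b$.

\subsection{Construction of $J^*$}

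We first correct each row of $\kappa H$ as in the pseudo-inverse
rule~\cite{pgd}. Making this correction antisymmetric disturbs the neighbouring
rows, which we correct in turn. The result is a non-backtracking expansion, of
the kind used to analyse message passing~\cite{blm}. Define
\[
 Z^0_i=\kappa\,\Xi_i^T(M_i-pI)\xi_i,\qquad Z^{k+1}=\frac{UFZ^k}{1-\alpha},
\]
except that, for $k\ge1$, row $i$ of $Z^k$ is set to zero unless the ball of
radius $k+1$ around $i$ is a tree.

\medskip\noindent\textbf{Claim.} \emph{For fixed $k$, the entries of $H$ and
$Z^k$ have bounded fourth moments. At a site whose neighbourhood is a tree to
sufficient depth, the row product $(\cdot,\cdot)_i$ of any two different
matrices among $H,Z^0,FZ^0,Z^1,FZ^1,\dots$ tends to zero in $L^1$, and}
\[
 (H,H)_i\to\alpha,\qquad
 (Z^k,Z^k)_i,\ (FZ^k,FZ^k)_i\to\kappa^2\alpha\beta^{k+1}.
\]

\begin{proof}
The rows $H_i$ and $Z_i^0$ are linear in $\xi_i$, which is independent of
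$\Xi_i$. Their entries are sums of independent signs with coefficient vectors
of bounded length, so they have bounded fourth moments. Their products are
quadratic forms in $\xi_i$ and concentrate around
\[
 \frac{\tr\Gamma_i}C=\alpha,\qquad
 \frac\kappa C\tr\Gamma_i(M_i-pI)\to0,\qquad
 \frac{\kappa^2}C\tr\Gamma_i(M_i-pI)^2\to\kappa^2(\beta-\alpha)
 =\kappa^2\alpha\beta .
\]

Next we show that $Z^0$ is conditionally centred. For $i\in\partial j$,
symmetry under signed permutations of the $P$ patterns gives
$\E[M_j\xi_i\mid\xi_i,\xi_j]=t\xi_i$ for a constant $t$. Averaging over
$i\in\partial j$ gives $tP=\E\tr M_j\Gamma_j=pP$. Thus
$\E[Z^0_{ji}\mid\xi_i,\xi_j]=0$.

On a tree, $Z^k_{ji}$ depends only on $\xi_i$ and on the patterns within
distance $k+1$ of $j$, on the side of $j$ away from $i$. By induction, it is
centred given $\xi_i$ and those within distance $k$. Now condition on the
patterns at $i$ and at its neighbours. The sequences $(Z^k_{ji})_{k\ge0}$, for
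$j\in\partial i$, become independent sequences of martingale differences. The
first bound in~\eqref{eq:mom} then propagates the fourth moments from $Z^k$ to
$Z^{k+1}$.

Up to powers of $1-\alpha$, each remaining row product has the form $b^TBa/C$.
Here $a=(FZ^k)_i$, $B\in\{I,U_i,U_i^2\}$, and $b$ is $H_i$, $Z^0_i$ or some
$(FZ^{k'})_i$. By~\eqref{eq:mom}, the product concentrates around its
conditional mean. This mean is zero unless $b=a$, when it is
$\sum_jB_{jj}v_j/C$ with $v_j=\E[(Z^k_{ji})^2\mid\xi_i,\xi_j]$. By sign
symmetry, $v_j$ depends only on the products $\xi_i^\mu\xi_j^\mu$. So the $v_j$
are independent and identically distributed, with bounded variance and with
mean $z_k=\E(Z^k_{ji})^2$. Using~\eqref{eq:diag}, the three choices of $B$ give
\[
 (FZ^k,FZ^k)_i=z_k+o(1),\quad (Z^{k+1},FZ^k)_i=o(1),\quad
 (Z^{k+1},Z^{k+1})_i=\beta z_k+o(1).
\]
The fourth moments upgrade all these limits to $L^1$. In particular
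$z_0\to\kappa^2\alpha\beta$ and $z_{k+1}=\beta z_k+o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:centre}]
By the fourth moment bounds, the $o(N)$ exceptional rows are negligible in
norm. These bounds and~\eqref{eq:diag} give, with errors measured in
$\|\cdot\|$,
\begin{equation}\label{eq:rec}
 (1-\alpha)Z^{k+1}=(\Pi-\alpha I)FZ^k+o(1),\qquad\text{so}\qquad
 \Pi Z^{k+1}=\Pi FZ^k+o(1).
\end{equation}
Let $J^{(\ell)}=\kappa H+\sum_{k<\ell}(Z^k-FZ^k)$, whose symmetric part is
$\kappa H$. The sum telescopes under $\Pi$. Since
$\kappa R^\dagger\one=p\kappa H+Z^0$, we get
$\Pi J^{(\ell)}=\kappa R^\dagger\one-\Pi Z^\ell+o(1)$. Define
\[
 J^*=\kappa R^\dagger\one+(I-\Pi)J^{(\ell_N)},
\]
where $\ell_N\to\infty$ slowly. Then $RJ^*=\kappa\one$, and
$\|J^*-J^{(\ell)}\|\le O(\beta^{\ell/2})+o(1)$ for each fixed $\ell$. The Claim
yields, in mean absolute value over the sites,
\begin{equation}\label{eq:hom}
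 (J^*,J^*)_i\to\alpha\kappa^2\Bigl(1+\frac{2\beta}{1-\beta}\Bigr)=q_c,\qquad
 (J^*,FJ^*)_i\to2\alpha\kappa^2-q_c .
\end{equation}
This proves (i).

For (ii), let $Y$ be $Z^0$, or $FZ^k$ with the exceptional rows removed. Put
$u=RX$ and $v_i=\diag(\xi_i)M_i\Xi_iY_i$. The components of $v$ have bounded
fourth moments on average. For $Y=Z^0$ they are sums of independent signs, up
to a sign, and for $Y=FZ^k$ we use~\eqref{eq:mom}. By H\"older's inequality,
\[
 |X\cdot\Pi Y|=\alpha\,|\overline{uv}|\le
 \bigl(\overline{|u|}\bigr)^{1/2}\bigl(\overline{u^2}\bigr)^{1/4}
 \bigl(\overline{v^4}\bigr)^{1/4}=O(\sqrt\theta)
\]
in probability, uniformly in $X$. Thus $X\cdot Z^0$ and $X\cdot\Pi FZ^k$ vanish
in the double limit. Moreover $X\cdot H=O(\theta)$ and
$X\cdot FZ^k=-X\cdot Z^k+O(\theta)$, since $\|X^+\|\le\theta$. Induction
with~\eqref{eq:rec} shows that every $X\cdot Z^k$ vanishes, and hence so does
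$X\cdot J^{(\ell)}$. Letting $\ell\to\infty$ proves (ii).
\end{proof}

\subsection{Rows of the trial matrix}

\begin{lemma}\label{lem:rows}
Let $\tilde J$ be given by~\eqref{eq:trial}, let $\E$ average over $(g,K)$, and
let $A\in\{I,F\}$. Uniformly for $\sigma_\pm$ in a compact subset of
$(0,\infty)$,
\[
 \frac1N\sum_i\E\,\bigl|(\tilde J,A\tilde J)_i
 -\E\,\tilde J\cdot A\tilde J\bigr|\to0\qquad\text{in probability.}
\]
\end{lemma}

\begin{proof}
The random part of $\tilde J$ is the image, under a bounded operator, of
independent centred variables with bounded fourth moments. The quadratic part
of $C(\tilde J,A\tilde J)_i$ has rank $O(C)$. Hence the variance of
$(\tilde J,A\tilde J)_i$, averaged over $i$, is $O(1/C)$. It remains to show
that its mean is asymptotically independent of $i$.

The three terms of~\eqref{eq:trial} contribute separately to this mean. The
first is covered by~\eqref{eq:hom}. The second contributes
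$m^2\tr M_i/C\to m^2\beta$ if $A=I$, and $0$ if $A=F$. The third contributes a
row average of the diagonal of $A\Lambda$, where
\[
 \Lambda=\Bigl[\Pi+(I-\Pi)\Bigl(\frac{I+F}{2\sigma_+}
 +\frac{I-F}{2\sigma_-}\Bigr)(I-\Pi)\Bigr]^{-1}-\Pi
\]
is the covariance of $K$. The matrix in brackets has its spectrum in a fixed
compact subset of $(0,\infty)$. So $A\Lambda$ is approximated in operator norm,
uniformly, by polynomials in $F$ and $\Pi$. Since $F^2=I$ and $\Pi^2=\Pi$, each
such polynomial is a multiple of $I$ plus a combination of alternating words in
$F$ and $\Pi-\alpha I$. By~\eqref{eq:diag}, replacing $\Pi-\alpha I$ by $U$
changes a word by $o(\sqrt n)$ in Hilbert--Schmidt norm. A nonempty alternating
word in $F$ and $U$ follows non-backtracking walks, so its diagonal vanishes
wherever the graph is locally a tree. The diagonal of $A\Lambda$ is therefore
constant up to an error that vanishes in mean square.
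\end{proof}

\end{document}
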